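\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{A Trajectory-based Decentralized Method with Near-Optimal Communication for Nonconvex Problems with Nonlinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power grids, buildings and other networked systems lead to nonconvex problems in which neighboring agents are coupled by nonlinear constraints. Without bounded multipliers or a network-wide constraint qualification, the available decentralized methods are guaranteed to reach an $\epsilon$-critical point in $O(\epsilon^{-4})$ iterations. This paper determines how many communication rounds the task requires when local computation and message size are unrestricted. Let $\epsilon$ and $\delta$ be the stationarity and feasibility tolerances, $L$ the smoothness constant of the costs, $G$ the Lipschitz constant of the constraints, and $\Delta$ the objective gap at a nearly feasible starting point. On every bounded-degree network of $N$ agents, the answer is
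$$\min\big\{\text{diameter},\ \sqrt{L\Delta}/\epsilon+G\Delta/(\epsilon\delta)\big\}$$
up to a factor $O(\log N)$. The upper bound is attained by a randomized \emph{Trajectory-based Decentralized Method} (TDM) and uses no convexity, constraint qualification or multiplier bound. The lower bound holds for all algorithms, already for convex problems with linear constraints that are regular agent by agent. Hence nonconvexity and nonlinearity cost at most a logarithmic factor in communication. For $\delta=\epsilon$ the optimal exponent of $1/\epsilon$ is $2$. It falls to $1$ for smooth problems whose constraints are jointly regular. The main tool is a way to obtain the stationarity guarantee of $n$ proximal gradient steps on a nonconvex function in $O(\sqrt n\log N)$ rounds.
\end{abstract}

\begin{IEEEkeywords}
decentralized optimization, nonconvex problems, coupled nonlinear constraints, communication complexity, lower bounds.
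\end{IEEEkeywords}

\section{Introduction}
In optimal power flow and in multi-zone heating, ventilation and air-conditioning (HVAC) control, each agent owns a few variables and is tied to its neighbors by nonlinear physical laws. The resulting problems are nonconvex, and the usual goal is an approximate critical point. In a decentralized method, information travels one hop per communication round. The number of rounds therefore measures how far an agent has to look before it can fix its own decision. We ask for the least number of rounds that any method can achieve.

\subsection{Related Works}
The relevant literature falls into three groups: \emph{(i)} methods for nonlinear constraints, \emph{(ii)} lower bounds, and \emph{(iii)} locality of network problems.

Our starting point is the proximal linearization-based method of Yang, Hu and Spanos \cite{yang}. They relax the couplings by penalized slack variables and analyze convergence along the lines of \cite{bst}. They assume bounded multipliers, and they ask for regularity only of each agent's own constraint Jacobian. We call the latter \emph{agent-wise regularity}. It can be checked locally, unlike \emph{joint regularity} of the stacked Jacobian. When neither joint regularity nor a multiplier bound is available, the two-level method of Sun and Sun \cite{sunsun} has an $O(\epsilon^{-4})$ iteration bound. The same exponent is obtained from a (nearly) feasible start in \cite{dualdescent,linmaxu}. Under global regularity conditions, bounds of order $\epsilon^{-2}$ are known; see \cite{necoara,linyang} for recent results.

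The order $\epsilon^{-2}$ is optimal for gradient evaluations even without constraints \cite{carmon1}, whereas convex problems have exponent $1$ \cite{carmon2}. Sun and Hong \cite{sunhong} proved a corresponding $\epsilon^{-2}$ bound on the rounds of a class of first-order consensus methods. These bounds restrict what an agent can compute, so they do not show that communication is the obstacle.

Locality has mostly been derived from decay of sensitivity, which rests on strong convexity \cite{rebeschini} or on second-order and regularity conditions near a solution \cite{shin}. Message passing between clusters is studied in \cite{ding}. The closest work is that of Balliu \emph{et al.} \cite{balliu}. In the LOCAL model \cite{linial}, they find local optima of potentials with finitely many labels in $O(\log^6N)$ rounds, by repeatedly improving random clusters under increasing thresholds. Their guarantee holds at every node, and they do not treat hard constraints. Their bound is quadratic in the ratio of the largest to the smallest improvement, a ratio of order $\epsilon^{-2}$ for gradient steps.

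\subsection{Our Contributions}
We study the problem class of \cite{yang} in the LOCAL model. Convex acceleration can be understood through interpolation: a good solution inside a cluster can be blended slowly into the current point outside it. For a nonconvex problem the interpolated points may be very costly or infeasible. We blend \emph{in time} instead. All agents follow one descent trajectory, and each stops at its own random time. Neighbors stop at nearby times, and all stopping times have exactly the same law, so the first-order error has mean zero. A randomized bisection of the horizon then turns good trajectories into stationarity. The results are as follows.
\begin{itemize}
\item For any nonconvex network objective with smooth couplings, $O(\sqrt n\log N)$ rounds give the stationarity guarantee of $n$ proximal gradient steps (Theorem~\ref{th:ff}).
\item For coupled nonlinear constraints, we prove upper and lower bounds that match up to $O(\log N)$ on every bounded-degree network. Agent-wise regularity does not improve them (Theorems~\ref{th:up} and~\ref{th:low}).
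\item For smooth problems, joint regularity near the feasible set lowers the exponent of $1/\epsilon$ from $2$ to $1$ (Theorem~\ref{th:reg}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Dependence on $\epsilon$ for $\delta=\epsilon$, bounded degree and large diameter}
\begin{tabular}{llll}
\toprule
Coupled constraints & Earlier iteration bounds & Rounds: upper bound & Rounds: lower bound\\
\midrule
none & $O(\epsilon^{-2})$ & $O(\epsilon^{-1}\log N)$ & $\Omega(\epsilon^{-1})$\\
jointly regular & $O(\epsilon^{-2})$ & $O(\epsilon^{-1}\log^6(1/\epsilon)\log N)$ & $\Omega(\epsilon^{-1})$\\
agent-wise regular, or arbitrary & $O(\epsilon^{-4})$ & $O(\epsilon^{-2}\log N)$ & $\Omega(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

These results concern communication only. The TDM shares problem data within clusters and solves nonconvex cluster problems globally, so its rounds are far more expensive than the iterations of the methods cited above.

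Section II states the problem and the model. Section III describes the TDM, and Section IV analyzes it. Section V gives two examples and Section VI concludes. The propositions are proved in the appendices.

\section{The Problem and Main Notations}
\subsection{Notations}
The $N\ge2$ agents are the nodes of a connected undirected graph with hop distance $d(i,j)$ and diameter $\diam$. We put $\cN_i=\{j:d(i,j)\le1\}$ and $D=\max_i|\cN_i|$. Agent $i$ owns a finite-dimensional vector $x_i$, and $x_{[i]}=(x_j)_{j\in\cN_i}$. Norms are Euclidean norms or the induced operator norms. Thus
\begin{equation}\label{eq:overlap}
\textstyle\sum_i\|x_{[i]}\|^2\le D\|x\|^2 .
\end{equation}
A function of $x_{[i]}$ is also regarded as a function of $x$. The Jacobian of $h$ is $\nabla h$, and $\partial$ is the limiting subdifferential \cite{rw}.

\subsection{The Problem}
Following \cite{yang}, we consider
\begin{equation}\label{eq:P}
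\min_x\ F(x)=\sum_{i=1}^N f_i(x_i)+\sum_{i=1}^N\phi_i(x_{[i]})\qquad
\text{s.t.}\quad h_i(x_{[i]})=0,\quad x_i\in\cX_i\quad\forall i .
\end{equation}
Write $\cX=\prod_i\cX_i$, $f=\sum_if_i$, $\phi=\sum_i\phi_i$ and $h=(h_i)_i$. Each $h_i$ is vector-valued and may be absent. Fix $\epsilon,\delta,L,\Delta>0$ and $G,H\ge0$. We assume:
\begin{enumerate}
\item[\emph{(A1)}] $\cX_i$ is closed, and $f_i$ is lower semicontinuous, finite on $\cX_i$ and $+\infty$ elsewhere. The function $\phi_i$ is $C^1$, and $\nabla\phi_i$ is $L$-Lipschitz on $\conv\cX$.
\item[\emph{(A2)}] $h_i$ is $C^1$. On $\conv\cX$, $\nabla h_i$ is $H$-Lipschitz, $\|\nabla h_i\|\le G$, and $H\min\{\delta,\|h_i\|\}\le G^2$.
\item[\emph{(A3)}] The agents start from $x^0\in\cX$ with $\|h(x^0)\|\le\delta/2$ and $F(x^0)-\inf_{\cX}F\le\Delta$.
\end{enumerate}
The last inequality in (A2) is a normalization. It holds when $\delta H\le G^2$, and can always be arranged by enlarging $G$. Neither $f_i$ nor $\cX_i$ has to be convex. Section V-A shows that the nearly feasible start cannot be dropped.

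\begin{definition}
(\textbf{Critical point}) A point $x\in\cX$ is \emph{$(\epsilon,\delta)$-critical} if $\|h(x)\|\le\delta$ and, for some $\lambda$,
$$\dist\big(0,\ \partial f(x)+\nabla\phi(x)+\nabla h(x)^\top\lambda\big)\le\epsilon .$$
\end{definition}

\begin{definition}
(\textbf{Communication model}) Agent $i$ initially knows its index, its neighbors, its data $(f_i,\phi_i,h_i,\cX_i,x_i^0)$, the numbers $N$ and $D$, and the constants in the assumptions. Private and shared random numbers are available. In each round, every agent performs an arbitrary computation and exchanges arbitrary messages with its neighbors. After the last round, agent $i$ outputs $x_i$.
\end{definition}

The quantity that governs the number of rounds will be
\begin{equation}\label{eq:T}
T=\frac{\sqrt{L\Delta}}{\epsilon}+\frac{G\Delta}{\epsilon\delta}.
\end{equation}

\subsection{Problem Reformulation}
A \emph{network potential with constant $\ell>0$} is a function
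$$\Phi(x)=\sum_if_i(x_i)+\sum_ip_i(x_{[i]})$$
that is bounded below, where $f_i$ is as in (A1), $p_i$ is $C^1$, and $\nabla p_i$ is $\ell$-Lipschitz on $\conv\cX$. We write $p=\sum_ip_i$ and $K=D\ell$. By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, $\nabla p$ is $K$-Lipschitz on $\conv\cX$.

As in \cite{yang,jiang}, we relax the constraints with a large fixed penalty. We use the Huber function
\begin{equation}\label{eq:huber}
\psi_\delta(v)=\max_{\|w\|\le\delta}\big\{\langle w,v\rangle-\tfrac12\|w\|^2\big\}.
\end{equation}
It equals $\|v\|^2/2$ for $\|v\|\le\delta$ and exceeds $\delta^2/2$ elsewhere. Its gradient is the projection onto the ball of radius $\delta$. Set
\begin{equation}\label{eq:pen}
p_i=\phi_i+M\psi_\delta(h_i),\qquad M=4\Delta/\delta^2 .
\end{equation}
By (A2), the gradient $\nabla h_i^\top\nabla\psi_\delta(h_i)$ is Lipschitz with constant $G^2+H\sup\min\{\delta,\|h_i\|\}\le2G^2$. So $\Phi$ is a network potential with
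\begin{equation}\label{eq:const}
\ell=L+8G^2\Delta/\delta^2,\qquad \Phi(x^0)-\inf\Phi\le\Phi(x^0)-\inf\nolimits_{\cX}F\le\tfrac32\Delta .
\end{equation}

\section{Trajectory-Based Decentralized Method}
The TDM applies to any network potential. Each stage consists of a \emph{random step}, which decides whether to move, followed by \emph{clustering} and a \emph{trajectory update}. One proximal linearization step ends the method.

\emph{Clustering with parameter $\beta>0$.} Each agent $u$ independently draws the first two arrival times $\xi_u<\xi_u'$ of a unit-rate Poisson process. Agent $i$ considers the $2N$ numbers
\begin{equation}\label{eq:race}
e^{\beta d(u,i)}\xi_u,\qquad e^{\beta d(u,i)}\xi'_u\qquad(u=1,\dots,N).
\end{equation}
Let $\alpha_i<\alpha_i'$ be the two smallest, and let $\Gamma_i=\ln(\alpha_i'/\alpha_i)$. The \emph{leader} of $i$ is the agent $u$ that supplies $\alpha_i$. The \emph{active set} is $\cA=\{i:\Gamma_i>4\beta\}$. A \emph{cluster} consists of all active agents with a given leader.

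This is a variant of the exponential-shift clustering of Miller, Peng and Xu \cite{mpx}, with the gap rule of Elkin and Neiman \cite{en}. We use two Poisson points per agent because this gives all $\Gamma_i$ exactly the same law.

\emph{Trajectory update.} A \emph{trajectory of length $n$ from $x$} is a sequence $y=(y^0,\dots,y^n)$ in $\cX$ with $y^0=x$. For a discount rate $a\ge0$ and a price of motion $c>0$, its \emph{gain} is
\begin{equation}\label{eq:gain}
\cG_{n,a,c}(y)=\sum_{k=0}^{n-1}e^{-ak}\Big[\Phi(y^k)-\Phi(y^{k+1})-c\|y^{k+1}-y^k\|^2\Big].
\end{equation}
Each cluster maximizes the gain over the trajectories in which only its own members move. Ties are broken by a fixed rule. The members then jump to the endpoint. The gain is a discrete relative of the weighted energy-dissipation functionals for gradient flows \cite{wed}.

\emph{Random step and parameters.} The horizon is halved at every stage, and a shared coin decides whether the stage is executed. Given an integer $S\ge0$, let $n_s=2^{S-s}$, $a_0=0$, $c_0=K$, and for $1\le s\le S$ let
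\begin{equation}\label{eq:par}
\begin{gathered}
\zeta_s=\tfrac18\big(\tfrac45\big)^s,\qquad q_s=2^{\lceil(S-s)/2\rceil},\qquad r_s=\zeta_s/n_s,\qquad\beta_s=q_sr_s/2,\\
a_s=a_{s-1}+r_s,\qquad c_s=c_{s-1}+48K\zeta_s .
\end{gathered}
\end{equation}
These choices satisfy
\begin{equation}\label{eq:facts}
q_s\le n_s\le q_s^2\le2n_s,\qquad\zeta_s\le\tfrac1{10},\qquad\textstyle\sum_s\zeta_s\le\tfrac12,\qquad c_S\le25K .
\end{equation}

\begin{algorithm}[h]
\caption{Trajectory-based Decentralized Method (TDM)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\cX$ and $S$.
\For{$s=1,\dots,S$}
\State \textbf{Random step:} toss a shared fair coin. On tails, set $x^s=x^{s-1}$ and go to the next stage.
\State \textbf{Clustering:} draw fresh clusters with parameter $\beta_s$.
\State \textbf{Trajectory update:} each cluster maximizes $\cG_{n_s,a_{s-1},c_{s-1}}$ from $x^{s-1}$.
\State Active agents take their endpoints as $x_i^s$. The others keep $x_i^s=x_i^{s-1}$.
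\EndFor
\State \textbf{Output:} $\bar x_i\in\arg\min_{z}\ f_i(z)+\langle\nabla_{x_i}p(x^S),z-x_i^S\rangle+\frac{101K}2\|z-x_i^S\|^2$ for every $i$.
\end{algorithmic}
\end{algorithm}

\section{Performance and Convergence Analysis of TDM}
We first introduce the value functions used in the analysis. We then prove the upper bounds and the lower bound, and finally treat jointly regular constraints.

\subsection{Definitions and Lemmas}
\begin{lemma}\label{le:descent}
(\textbf{Descent lemma}, see \cite[Prop.~A.24]{bertsekas}) If $\nabla g$ is $\ell$-Lipschitz on a convex set containing $x$ and $z$, then $g(z)\le g(x)+\langle\nabla g(x),z-x\rangle+\frac\ell2\|z-x\|^2$.
\end{lemma}

\begin{lemma}\label{le:abel}
(\textbf{Summation by parts}) Let $1=w_0\ge\dots\ge w_{n-1}\ge w_n=0$ and $\nu_m=w_{m-1}-w_m$. Then $\nu_m\ge0$, $\sum_{m=1}^n\nu_m=1$, and for all real $g_k$,
$$\sum_{k<n}w_kg_k=\sum_{m=1}^n\nu_m\sum_{k<m}g_k .$$
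\end{lemma}
This follows from $\sum_{m>k}\nu_m=w_k$. Taking $w_k=e^{-ak}$ for $k<n$ gives
\begin{equation}\label{eq:mix}
\cG_{n,a,c}(y)=\sum_{m=1}^n\nu_m\Big[\Phi(y^0)-\Phi(y^m)-c\sum_{k<m}\|y^{k+1}-y^k\|^2\Big].
\end{equation}

\begin{definition}
(\textbf{Values}) For $x\in\cX$, let $V_{n,a,c}(x)$ be the supremum of $\cG_{n,a,c}$ over all trajectories of length $n$ from $x$. For a set $\cA$ of agents, let $V^{\cA}_{n,a,c}(x)$ be the supremum over those trajectories in which only agents of $\cA$ move. We abbreviate $V_s=V_{n_s,a_s,c_s}$.
\end{definition}

\subsection{TDM Convergence}
\begin{proposition}\label{pr:cluster}
The clustering has the following properties.
\begin{itemize}
\item[(a)] Every $\Gamma_i$ is exponentially distributed with mean $1$, and $|\Gamma_i-\Gamma_j|\le2\beta$ for $j\in\cN_i$.
\item[(b)] No neighborhood $\cN_l$ meets two different clusters.
\item[(c)] Let $0<\omega<1$ and $R=\lceil2\beta^{-1}\ln(4N/\omega)\rceil$. With probability at least $1-\omega$, for all $i$ both $\alpha_i$ and $\alpha_i'$ are supplied by agents within distance $R$ of $i$.
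\end{itemize}
\end{proposition}
\noindent\emph{Proof:} See Appendix A.

\begin{remark}\label{re:add}
By (b), no term of $\Phi$ involves two clusters. The gain is therefore additive over clusters, and their separate maximizers together attain $V^{\cA}$.
\end{remark}

\begin{proposition}\label{pr:value}
Let $x\in\cX$, $a\ge0$ and $c>0$.
\begin{itemize}
\item[(a)] $0\le V^{\cA}_{n,a,c}(x)\le V_{n,a,c}(x)\le\Phi(x)-\inf\Phi$. Both suprema are attained, and every maximizer has $\Phi(y^n)\le\Phi(x)$.
\item[(b)] $V_{n,a,c}(x)$ is nonincreasing in $a$ and in $c$.
\item[(c)] $V_{2n,a,c}(x)\ge\cG_{n,a,c}(y)+e^{-an}V_{n,a,c}(y^n)$ for every trajectory $y$ of length $n$ from $x$.
\end{itemize}
\end{proposition}
\noindent\emph{Proof:} See Appendix B.

\begin{proposition}\label{pr:local}
Let $q\ge1$ be an integer, let $r>0$, and let $\cA$ be the active set for $\beta=qr/2$. Then, for every fixed $x\in\cX$,
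$$\E\,V^{\cA}_{n,a,c}(x)\ \ge\ e^{-2qr}\,V_{n,\,a+r,\,c+c'}(x),\qquad\text{where}\quad c'=12Kq^2r\,e^{(2q+n)r}.$$
\end{proposition}
\noindent\emph{Proof:} See Appendix C.

\begin{remark}
This is the central estimate. Independent clusters do almost as well as the whole network would do with a slightly larger discount and price. The extra price is of order $Kq^2r$. Since $r$ is of order $1/n$, we can take $q$ of order $\sqrt n$. The length scale $1/\beta$ of the clusters is then of order $\sqrt n$ rather than $n$.
\end{remark}

\begin{proposition}\label{pr:half}
For $1\le s\le S$, the iterates of Algorithm~\ref{alg} satisfy $\Phi(x^s)\le\Phi(x^{s-1})$ and
$$\E\big[V_s(x^s)\mid x^{s-1}\big]\le\tfrac12e^{2\zeta_s}V_{s-1}(x^{s-1}).$$
\end{proposition}
\noindent\emph{Proof:} See Appendix D.

\begin{remark}
The available gain per step, $V_s/n_s$, thus hardly grows in expectation as the horizon shrinks to one step. This averaging over horizons is in the spirit of De Giorgi's variational interpolation \cite{ags}. Raising $c_s$ from stage to stage plays the role of the increasing thresholds in \cite{balliu}.
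\end{remark}

\begin{theorem}\label{th:ff}
(\textbf{Convergence}) Let $\Phi$ be a network potential with constant $\ell$, and let $n=2^S$. The output of Algorithm~\ref{alg} satisfies $\Phi(\bar x)\le\Phi(x^0)$ and
$$\E\,\dist\big(0,\partial\Phi(\bar x)\big)^2\le\frac{1200\,D\ell\,\big(\Phi(x^0)-\inf\Phi\big)}{n}.$$
For $0<\omega\le1/2$, the agents can compute $\bar x$, with probability at least $1-\omega$, in $O(\sqrt n\log(N/\omega))$ rounds. The implied constant is absolute.
\end{theorem}
\begin{proof}
There are finitely many possible clusterings, so the iterates take finitely many values and all expectations are well defined. Propositions~\ref{pr:half} and~\ref{pr:value}(a), with \eqref{eq:facts}, give
\begin{equation}\label{eq:VS}
\E\,V_S(x^S)\le\frac en\big(\Phi(x^0)-\inf\Phi\big).
\end{equation}
The output $\bar x$ minimizes
$$z\mapsto f(z)+p(x^S)+\langle\nabla p(x^S),z-x^S\rangle+\tfrac{101K}2\|z-x^S\|^2 .$$
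This function equals $\Phi(x^S)$ at $x^S$. By Lemma~\ref{le:descent} it is at least $\Phi(z)+50K\|z-x^S\|^2$. Hence a minimizer exists, and
$$\Phi(\bar x)+50K\|\bar x-x^S\|^2\le\Phi(x^S)\le\Phi(x^0).$$
As $n_S=1$ and $c_S\le25K$, the trajectory $(x^S,\bar x)$ shows that $V_S(x^S)\ge25K\|\bar x-x^S\|^2$. Optimality of $\bar x$ gives $-\nabla p(x^S)-101K(\bar x-x^S)\in\partial f(\bar x)$. Since $\partial\Phi=\partial f+\nabla p$,
$$\dist\big(0,\partial\Phi(\bar x)\big)^2\le(102K)^2\|\bar x-x^S\|^2\le\tfrac{102^2}{25}K\,V_S(x^S).$$
The stated bound follows from \eqref{eq:VS} and $102^2e/25<1200$.

To count rounds, apply Proposition~\ref{pr:cluster}(c) at stage $s$ with failure probability $2^{-s}\omega$, and let $R_s$ be the resulting radius. With probability at least $1-\omega$, no stage fails. In that case the activity and the leader of an agent are determined within distance $R_s$ of it. Two members of a cluster are at most $2R_s$ apart, and their problem involves only data within distance $2$ of the cluster. So after $3R_s+2$ rounds every active agent knows its cluster and its cluster's problem, and all members compute the same solution. If a stage fails, the output may be arbitrary. The last step takes two rounds. By \eqref{eq:par} and \eqref{eq:facts},
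$$\beta_s^{-1}\le2\sqrt{n_s}/\zeta_s=16\sqrt n\,\big(5/(4\sqrt2)\big)^s\le16\sqrt n\,(0.9)^s .$$
The total is therefore $O\big(1+S+\sqrt n\sum_s(0.9)^s(s+\log(N/\omega))\big)=O(\sqrt n\log(N/\omega))$.
\end{proof}

\begin{theorem}\label{th:up}
(\textbf{Upper bound}) Under (A1)--(A3), an $(\epsilon,\delta)$-critical point of \eqref{eq:P} and its multipliers can be computed, with probability at least $2/3$, in
$$O\Big(\min\big\{\diam,\ (1+\sqrt D\,T)\log N\big\}\Big)$$
rounds, where $T$ is given by \eqref{eq:T}. The implied constant is absolute.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:ff} to the potential \eqref{eq:pen} with $\omega=1/6$. Take the least $S\ge0$ with $n=2^S\ge10800\,D\ell\Delta/\epsilon^2$. By \eqref{eq:const}, $\sqrt n=O(1+\sqrt D\,T)$ and $\E\,\dist(0,\partial\Phi(\bar x))^2\le\epsilon^2/6$. By Markov's inequality, with probability at least $2/3$ the agents compute $\bar x$ and $\dist(0,\partial\Phi(\bar x))\le\epsilon$.

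From $\Phi(\bar x)\le\Phi(x^0)$ and \eqref{eq:const} we get
$$\sum_i\psi_\delta(h_i(\bar x))\le\frac{3\Delta}{2M}<\frac{\delta^2}2 .$$
Thus every $h_i(\bar x)$ lies in the quadratic region of $\psi_\delta$, and $\|h(\bar x)\|\le\delta$. It follows that $\partial\Phi(\bar x)=\partial f(\bar x)+\nabla\phi(\bar x)+\nabla h(\bar x)^\top\lambda$ with $\lambda_i=Mh_i(\bar x)$. These multipliers take one more round.

Alternatively, after $\diam$ rounds every agent knows the whole instance. All agents can then select the same $(\epsilon,\delta)$-critical point, whose existence was just shown.
\end{proof}

\subsection{Optimality of the Convergence Rate}
The lower bound uses chains, as is customary in convex optimization \cite{carmon2,arjevani}. It places no restriction on how agents compute, and it does not require them to output multipliers.

\begin{theorem}\label{th:low}
(\textbf{Lower bound}) Fix any connected network and any values of the constants. Suppose that an algorithm outputs an $(\epsilon,\delta)$-critical point with probability greater than $1/2$ on every instance satisfying (A1)--(A3). Then it uses at least
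$$\min\{\diam,\ \lfloor T/8\rfloor-1\}$$
rounds. This remains true for instances with scalar variables in compact intervals, convex costs, linear constraints and $h(x^0)=0$, in which each constraint Jacobian $\nabla h_i$ is a single row of norm $G$.
\end{theorem}
\begin{proof}
Let $k$ be the stated minimum. We may assume $k\ge1$. Put $m=k+1\le T/8$, and label the agents of a shortest path of length $k$ by $0,\dots,k$. All other agents get zero costs and no coupled constraints. We construct two instances with $x^0=0$ that differ only in a sign $\sigma\in\{-1,1\}$ held by agent $0$. In both, every $(\epsilon,\delta)$-critical point will satisfy $\sigma x_k>0$. With fewer than $k$ rounds, the law of agent $k$'s output does not depend on $\sigma$. The success probability is then at most $1/2$ for one of the signs.

\emph{Case 1: $G\Delta/(\epsilon\delta)\ge T/2$.} Then $m\le G\Delta/(4\epsilon\delta)$. Let $b=2\delta\sqrt m/G$, $\cX_0=[-b,b]$, and $\cX_j=[-2b,2b]$ for $j\ne0$. The only cost is $-\sigma\Delta x_0/b$, so the initial gap is $\Delta$. The constraints are
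$$h_j=\tfrac G{\sqrt2}(x_j-x_{j+1}),\qquad0\le j<k .$$
Let $x$ be $(\epsilon,\delta)$-critical. For $1\le j\le k$, the Cauchy--Schwarz inequality gives $|x_j-x_0|\le\sqrt{2m}\,\delta/G<b$. So these $x_j$ are interior points of their intervals. Now add the $m$ path components of the stationarity residual. The multipliers cancel, and we obtain $|v-\sigma\Delta/b|\le\epsilon\sqrt m$ for some $v$ normal to $\cX_0$ at $x_0$. Since $\Delta/b\ge2\epsilon\sqrt m$, we have $\sigma v>0$. Hence $x_0=\sigma b$, and $\sigma x_k>0$.

\emph{Case 2: $\sqrt{L\Delta}/\epsilon\ge T/2$.} We use no coupled constraints. The scaling $F\mapsto\Delta F(\sqrt{L/\Delta}\,\cdot)$ multiplies gradients by $\sqrt{L\Delta}$, so we may assume $L=\Delta=1$ and $m\le1/(4\epsilon)$. Let $\chi(t)=\sqrt{1+t^2}-1$ and $b=1/(2\epsilon\sqrt m)\ge2\sqrt m>2$. Take $\cX_j=[-b,b]$, $f_j=0$ on $\cX_j$, and
$$\phi_0=\tfrac1b\chi(x_0-\sigma b),\qquad\phi_j=\tfrac12\chi(x_j-x_{j-1})\quad(1\le j\le k).$$
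These functions are convex and nonnegative, have $1$-Lipschitz gradients, and satisfy $\phi(0)\le1$. If $x_j=\pm b$, then $\pm\nabla_{x_j}\phi(x)\ge0$. So normal vectors cannot reduce the residual, and an $(\epsilon,\delta)$-critical point has $\|\nabla\phi(x)\|\le\epsilon$. Adding the components $0,\dots,k$, and then the components $j,\dots,k$, gives
$$|\chi'(x_0-\sigma b)|\le b\epsilon\sqrt m=\tfrac12,\qquad|\chi'(x_j-x_{j-1})|\le2\epsilon\sqrt m\le\tfrac12 .$$
Whenever $|\chi'(t)|\le1/2$, we have $|t|\le2|\chi'(t)|$. Therefore
$$|x_k-\sigma b|\le1+4\epsilon m^{3/2}=1+8\epsilon^2m^2b\le1+b/2<b,$$
and again $\sigma x_k>0$.
\end{proof}

\begin{remark}
For bounded $D$, Theorems~\ref{th:up} and~\ref{th:low} match up to $O(\log N)$ in all of $L,G,\Delta,\epsilon,\delta$, on each network separately. In Case 1 every agent's Jacobian is perfectly conditioned. Agent-wise regularity is thus worth at most a logarithmic factor.
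\end{remark}

\subsection{Convergence Rate under Joint Regularity}
In Case 1 above, the smallest singular value of the stacked Jacobian tends to zero as the path grows. The next assumption excludes this.
\begin{itemize}
\item[\emph{(A4)}] Each $\cX_i$ is the whole space, $f_i=0$, and $h(x^0)=0$. The first and second derivatives of $\phi_i$ and $h_i$ exist, are bounded by $B$ and are $B$-Lipschitz. There are $\theta,\eta>0$ such that $\|\nabla h(x)^\top v\|\ge\theta\|v\|$ for all $v$ whenever $\|h(x)\|\le\eta$.
\end{itemize}

\begin{proposition}\label{pr:exact}
Under (A3) and (A4), there is a constant $C$, depending only on $B,D,\theta,\eta,\Delta$, with the following property. For each integer $m\ge1$ there is a network potential $\hat\Phi(x,\mu)$, on the graph that joins agents at distance at most $3$, such that:
\begin{itemize}
\item[(a)] its terms can be formed in $O(1)$ rounds, its constant is at most $Cm^4$, and $\hat\Phi(x^0,0)-\inf\hat\Phi\le Cm$;
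\item[(b)] if $\hat\Phi(x,\mu)\le\hat\Phi(x^0,0)$, then $x$ is $(\epsilon',\epsilon')$-critical for
$\epsilon'=Cm^3\big(\dist(0,\partial\hat\Phi(x,\mu))+e^{-m/C}\big)$.
\end{itemize}
\end{proposition}
\noindent\emph{Proof:} See Appendix E.

\begin{remark}
The construction adapts the exact penalties of Fletcher \cite{fletcher} and of Di Pillo and Grippo \cite{dipillo}. It stores $m$ steps of a multiplier iteration as extra variables. This keeps the potential local, and bounded below even where the Jacobian is singular.
\end{remark}

\begin{theorem}\label{th:reg}
Fix $B,D,\theta,\eta,\Delta$ and let $\epsilon\le1/2$. Under (A3) and (A4), an $(\epsilon,\epsilon)$-critical point can be computed with probability at least $2/3$ in $O(\epsilon^{-1}\log^6(1/\epsilon)\log N)$ rounds. For small $\epsilon$, every algorithm with this success probability needs $\Omega(\min\{\diam,1/\epsilon\})$ rounds.
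\end{theorem}
\begin{proof}
Choose $m=O(\log(1/\epsilon))$ with $Cm^3e^{-m/C}\le\epsilon/2$. Apply Theorem~\ref{th:ff} to $\hat\Phi$ with $\omega=1/6$. The new graph has neighborhoods of size at most $D^3$, and each of its rounds costs three original rounds. By Proposition~\ref{pr:exact}(a) and Markov's inequality, a horizon $n=O(m^{11}/\epsilon^2)$ gives $\dist(0,\partial\hat\Phi)\le\epsilon/(2Cm^3)$ at the output with probability at least $5/6$. Part (b) yields the upper bound.

For the lower bound, use Case 2 of Theorem~\ref{th:low} with $\cX_j=\R$. The argument is unchanged. The first three derivatives of those costs are bounded by an absolute constant, so a fixed multiple of the costs satisfies (A3) and (A4).
\end{proof}

\section{Examples}
Both examples below are analytical.

\subsection{An Example without a Feasible Start}
Take a shortest path $0,\dots,k$ with $k=\diam$. Let $F=0$, $\cX_j=[-1,1]$, and
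$$h_0=x_0-\sigma,\qquad h_j=(x_j^2-1,\ x_j-x_{j-1})\quad(1\le j\le k),$$
where $\sigma\in\{-1,1\}$. The problem is feasible. If $\|h(x)\|\le1/4$, then $\sigma x_0\ge3/4$, $|x_j|\ge3/4$ and $|x_j-x_{j-1}|\le1/4$ along the path. Hence $\sigma x_k>0$. Without a nearly feasible start, $\diam$ rounds are therefore necessary even at constant accuracy.

\subsection{Application: Multi-zone HVAC Control}
In the model used in \cite{yang}, agent $i$ holds the temperatures and air flow rates of zone $i$. The set $\cX_i$ is a box, and $h_i$ describes the bilinear thermal dynamics. Any admissible schedule can serve as $x^0$.

First omit the fan cost, which is the only term involving all zones. Suppose that the planning horizon, the degree and the zone parameters are uniformly bounded. Then $L,G,H$ can be chosen independently of $N$, and $\Delta=O(N)$. A root-mean-square residual $\bar\epsilon\le1$ per zone corresponds to $\epsilon=\delta=\bar\epsilon\sqrt N$, which gives $T=O(\bar\epsilon^{-2})$. So $O(\bar\epsilon^{-2}\log N)$ rounds suffice, whatever the diameter of the building and whichever comfort or flow bounds are active. The fan cost can be included by accumulating the flows along a spanning tree through linear constraints. Theorem~\ref{th:up} still applies, but its data then depend on $N$.

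\section{Conclusion}
We have determined, up to a logarithmic factor, the number of rounds needed to find approximate critical points of nonconvex problems with coupled nonlinear constraints on bounded-degree networks. From a nearly feasible start, it is the same as for convex problems with linear constraints. The exponent of $1/\epsilon$ is $2$ under agent-wise regularity or no regularity, and it is $1$ for smooth, jointly regular problems. We have not settled whether the logarithmic factors and the shared coins are necessary, or how many rounds are needed when local computation is limited.

\appendices
\section{Proof of Proposition~\ref{pr:cluster}}
\begin{proof}
(a) Extend each pair $(\xi_u,\xi_u')$ to its full Poisson process. Multiplying the points of process $u$ by $e^{\beta d(u,i)}$ gives a Poisson process of rate $e^{-\beta d(u,i)}$. The superposition of these independent processes is a homogeneous Poisson process. Its first two points are $\alpha_i$ and $\alpha_i'$, because a third point of one process cannot be among the first two overall. The ratio of the first two points of a homogeneous Poisson process is uniform on $(0,1)$. Hence $\Prob(\Gamma_i>t)=e^{-t}$.

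On passing from $i$ to $j$, the logarithm of each number in \eqref{eq:race} changes by at most $\beta d(i,j)$. The same holds for the smallest and the second smallest logarithm. This gives $|\Gamma_i-\Gamma_j|\le2\beta d(i,j)$.

(b) Let $i,j\in\cN_l$ with $i$ active. At $i$, the smallest logarithm is more than $4\beta$ below all others. On passing to $j$, each logarithm changes by at most $2\beta$. So $j$ has the same leader as $i$.

(c) Put $Z=4N/\omega$. We have $\Prob(\xi_u<1/Z)\le1/Z$, and $\Prob(\xi_u'>Z)\le2/Z$ by Markov's inequality. With probability at least $1-\omega$, therefore, $1/Z\le\xi_u<\xi_u'\le Z$ for all $u$. Then $\alpha_i'\le\xi_i'\le Z$, while the numbers supplied by agents at distance greater than $R$ exceed $e^{\beta R}/Z\ge Z$.
\end{proof}

\section{Proof of Proposition~\ref{pr:value}}
\begin{proof}
Let $g_k$ be the bracket in \eqref{eq:gain}. \emph{Stopping $y$ at time $m$} means replacing $y^k$ by $y^{\min\{k,m\}}$. This replaces $g_k$ by $0$ for $k\ge m$.

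(a) The constant trajectory has gain $0$. By \eqref{eq:mix}, the gain is upper semicontinuous and at most
$$\Phi(x)-\inf\Phi-c\sum_ke^{-ak}\|y^{k+1}-y^k\|^2 .$$
This gives the upper bound and the existence of maximizers. For a maximizer, every tail $t_m=\sum_{k\ge m}e^{-ak}g_k$ is nonnegative, since otherwise stopping at time $m$ would increase the gain. Therefore
$$\Phi(x)-\Phi(y^n)\ge\sum_{k<n}g_k=t_0+\sum_{m=1}^{n-1}\big(e^{am}-e^{a(m-1)}\big)t_m\ge0 .$$

(b) Monotonicity in $c$ is clear. For $a'\ge a$, apply Lemma~\ref{le:abel} to the numbers $e^{-ak}g_k$ with weights $e^{-(a'-a)k}$. It expresses $\cG_{n,a',c}(y)$ as a convex combination of the gains $\cG_{n,a,c}$ of stopped trajectories. Each of these is at most $V_{n,a,c}(x)$.

(c) Append to $y$ a maximizing trajectory from $y^n$.
\end{proof}

\section{Proof of Proposition~\ref{pr:local}}
\begin{proof}
Fix a deterministic trajectory $y$ of length $n$ from $x$. We turn it into a random trajectory in which only active agents move.

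\emph{Step 1: stopping times.} Let $\tau_i=\lceil\max\{\Gamma_i/r-2q,0\}\rceil$. Since $4\beta=2qr$, we have $\tau_i=0$ for $i\notin\cA$. By Proposition~\ref{pr:cluster}(a), $|\tau_i-\tau_j|\le q$ for $j\in\cN_i$. Moreover, all $\tau_i$ have the same law: for integers $k\ge0$,
\begin{equation}\label{eq:law}
\Prob(\tau_i>k)=\pi_k:=e^{-2qr-kr}.
\end{equation}
Define the window $I_i=\{k\ge0:\tau_i-q\le k<\tau_i+q\}$, which contains at most $2q$ integers. If $k\ge q$, then $k\in I_i$ means that $k+q<\Gamma_i/r\le k+3q$. If $k<q$, then $k\in I_i$ implies $\Gamma_i/r\le4q$. The density of $\Gamma_i$ is at most $1$, so in both cases
\begin{equation}\label{eq:window}
\Prob(k\in I_i)\le4qr .
\end{equation}
Let agent $j$ follow $y$ until time $\tau_j$:
$$\tilde y_j^k=y_j^{\min\{k,\tau_j\}} .$$
Because $\cX$ is a product set, $\tilde y$ is a trajectory from $x$, and only agents of $\cA$ move. By \eqref{eq:law},
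\begin{equation}\label{eq:motion}
\E\|\tilde y^{k+1}-\tilde y^k\|^2=\pi_k\|y^{k+1}-y^k\|^2 .
\end{equation}

\emph{Step 2: one coupling term.} Fix $1\le m\le n$. For all $k\ge0$, put $z^k=y^{\min\{k,m\}}$ and $u^k=z^{k+1}-z^k$. Then $u^k=0$ for $k\ge m$, and $\tilde y_j^m=z_j^{\tau_j}$. Fix an agent $i$ and define
$$v^k=\Big(\big(\mathbf 1\{k<\tau_j\}-\mathbf 1\{k<\tau_i\}\big)u_j^k\Big)_{j\in\cN_i},\qquad\Lambda_i=\sum_{k\in I_i}\|u^k_{[i]}\| .$$
We have $\tilde y^m_{[i]}-z^{\tau_i}_{[i]}=\sum_kv^k$. Also $v^k=0$ for $k\notin I_i$, and $\|v^k\|\le\|u_{[i]}^k\|$, so $\sum_k\|v^k\|\le\Lambda_i$. For $k\in I_i$ we have $\|z^k_{[i]}-z^{\tau_i}_{[i]}\|\le\Lambda_i$. Lemma~\ref{le:descent} and the Lipschitz continuity of $\nabla p_i$ now give
\begin{align*}
p_i(\tilde y^m)&\le p_i(z^{\tau_i})+\sum_k\langle\nabla p_i(z^{\tau_i}_{[i]}),v^k\rangle+\tfrac\ell2\Lambda_i^2\\
&\le p_i(z^{\tau_i})+\sum_{k<m}\langle\nabla p_i(z^k_{[i]}),v^k\rangle+\tfrac{3\ell}2\Lambda_i^2 .
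\end{align*}
The vectors $\nabla p_i(z^k_{[i]})$ are deterministic, and $\E v^k=0$ because $\tau_i$ and $\tau_j$ have the same law. So the last sum has mean zero. By the Cauchy--Schwarz inequality and \eqref{eq:window},
$$\E\Lambda_i^2\le2q\sum_{k<m}\Prob(k\in I_i)\|u^k_{[i]}\|^2\le8q^2r\sum_{k<m}\|u^k_{[i]}\|^2 .$$
Consequently,
\begin{equation}\label{eq:term}
\E\,p_i(\tilde y^m)\le\E\,p_i(z^{\tau_i})+12\ell q^2r\sum_{k<m}\|u^k_{[i]}\|^2 .
\end{equation}

\emph{Step 3: the whole potential.} The separable terms satisfy $f_i(\tilde y_i^m)=f_i(z_i^{\tau_i})$ exactly. Let $\tau$ be one random variable with the law \eqref{eq:law}. In the expectation of each individual term, $\tau_i$ may be replaced by $\tau$. Summing \eqref{eq:term} over $i$ and using \eqref{eq:overlap}, we obtain
$$\E\,\Phi(\tilde y^m)\le\E\,\Phi(z^\tau)+12Kq^2r\sum_{k<m}\|y^{k+1}-y^k\|^2 .$$
Telescoping gives
$$\E\,\Phi(z^\tau)=\Phi(x)-\sum_{k<m}\pi_k\big[\Phi(y^k)-\Phi(y^{k+1})\big].$$
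For $k<n$ we have $12Kq^2r\le\pi_kc'$. Together with \eqref{eq:motion}, this yields
$$\E\Big[\Phi(x)-\Phi(\tilde y^m)-c\sum_{k<m}\|\tilde y^{k+1}-\tilde y^k\|^2\Big]\ge\sum_{k<m}\pi_k\Big[\Phi(y^k)-\Phi(y^{k+1})-(c+c')\|y^{k+1}-y^k\|^2\Big].$$
Multiply by the weight $\nu_m$ of \eqref{eq:mix} and sum over $m$. Lemma~\ref{le:abel} and \eqref{eq:law} give
$$\E\,V^{\cA}_{n,a,c}(x)\ge\E\,\cG_{n,a,c}(\tilde y)\ge e^{-2qr}\,\cG_{n,a+r,c+c'}(y).$$
Taking the supremum over $y$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{pr:half}}
\begin{proof}
Condition on $x^{s-1}=x$. Let $\hat x$ be the point that stage $s$ produces on heads. By Remark~\ref{re:add}, it is the endpoint of a trajectory attaining $V^{\cA}_{n_s,a_{s-1},c_{s-1}}(x)$. Proposition~\ref{pr:value}(a) gives $\Phi(\hat x)\le\Phi(x)$. Parts (c) and (b) give
\begin{equation}\label{eq:dp}
V_{s-1}(x)\ge V^{\cA}_{n_s,a_{s-1},c_{s-1}}(x)+e^{-a_{s-1}n_s}V_s(\hat x).
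\end{equation}
Apply Proposition~\ref{pr:local} with $(n,q,r)=(n_s,q_s,r_s)$. By \eqref{eq:facts}, we have $2q_sr_s\le2\zeta_s$ and $c'\le24K\zeta_se^{3\zeta_s}\le48K\zeta_s$. The first term on the right of \eqref{eq:dp} therefore has mean at least $e^{-2\zeta_s}V_s(x)$. For the second term,
$$a_{s-1}n_s=\sum_{1\le l<s}\zeta_l2^{l-s}\le\zeta_s\sum_{j\ge1}(5/8)^j\le2\zeta_s .$$
Since $V_s\ge0$, taking expectations in \eqref{eq:dp} gives
$$V_{s-1}(x)\ge e^{-2\zeta_s}\big(V_s(x)+\E\,V_s(\hat x)\big)=2e^{-2\zeta_s}\,\E\big[V_s(x^s)\mid x^{s-1}=x\big].$$
The equality holds because the coin is fair and independent of the clustering.
\end{proof}

\section{Proof of Proposition~\ref{pr:exact}}
\begin{proof}
All implied constants depend only on $B,D,\theta,\eta,\Delta$.

\emph{Step 1: the potential.} Write $J=\nabla h(x)$, $F_*=\inf F$ and $\gamma=1/(DB^2)$. Put $Q=I-\gamma JJ^\top$ and $b=\gamma J\nabla F(x)$. By \eqref{eq:overlap}, $\|J\|^2\le1/\gamma$, so $0\preceq Q\preceq I$. Lemma~\ref{le:descent} gives $\|\nabla F\|^2\le2DB(F-F_*)$, and hence $\|b\|^2\le(2/B)(F-F_*)$.

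Agent $i$ receives additional variables $\mu_i^1,\dots,\mu_i^m$, each of the dimension of $h_i$. With $\mu^0=0$, define
$$u^t=\mu^t-Q\mu^{t-1}+b\quad(1\le t\le m),\qquad W=F-F_*+\tfrac12\sum_t\|u^t\|^2 .$$
Solving the recursion gives
\begin{equation}\label{eq:mu}
\mu^t=\sum_{l=1}^tQ^{t-l}(u^l-b),\qquad\text{so that}\qquad\|\mu^t\|^2\le\kappa W,\quad\kappa:=4m^2(1+1/B).
\end{equation}
Let $\Delta_1=\Delta(1+m/B)$ and $\Lambda=1+\sqrt{2\kappa\Delta_1}=O(m^{3/2})$. Restrict each $\mu_i^t$ to the ball of radius $\Lambda$, and on this domain set
$$\hat\Phi=F+\tfrac12\sum_t\|u^t\|^2+\sum_i\Big[\langle\mu_i^m,h_i\rangle+\hat M\psi_\eta(h_i)\Big],\qquad\hat M=C_0m^3 .$$
The constant $C_0$ is chosen large enough that
\begin{equation}\label{eq:M}
\hat M>\max\big\{2\kappa,\ 2\Lambda/\eta,\ 4\Delta_1/\eta^2,\ 2C_1\Lambda m/\theta^2\big\},
\end{equation}
where $C_1$ is the constant of Step 3, which does not depend on $C_0$.

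The block of $u^t$ belonging to agent $i$ is
$$u_i^t=\mu_i^t-\mu_i^{t-1}+\gamma\nabla h_i\,\big(\nabla F+J^\top\mu^{t-1}\big)_{[i]} .$$
It involves only data and variables within distance $3$ of $i$. By (A4), on the domain this block and its derivative have norm $O(\Lambda)$, and the derivative is $O(\Lambda)$-Lipschitz. So the term of $\hat\Phi$ belonging to agent $i$ has a Lipschitz gradient with constant $O(m\Lambda^2+\hat M)=O(m^4)$. The matrix $\nabla_xu^t$ has at most $D^3$ nonzero blocks in each block row and column, so also $\|\nabla_xu^t\|=O(\Lambda)$.

\emph{Step 2: the sublevel set.} Take $w=-2\mu_i^m/\hat M$ in the definition \eqref{eq:huber} of $\psi_\eta$. This is allowed by \eqref{eq:M}, and it gives
$$\langle\mu_i^m,h_i\rangle+\tfrac{\hat M}2\psi_\eta(h_i)\ge-\|\mu_i^m\|^2/\hat M .$$
By \eqref{eq:mu} and \eqref{eq:M}, it follows that
$$\hat\Phi-F_*\ge\tfrac12W+\tfrac{\hat M}2\sum_i\psi_\eta(h_i)\ge0 .$$
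At $(x^0,0)$ we have $u^t=b$ and $h=0$, so $\hat\Phi(x^0,0)-F_*\le\Delta_1$. This proves (a).

Now let $\hat\Phi(x,\mu)\le\hat\Phi(x^0,0)$. Then $W\le2\Delta_1$ and $\sum_i\psi_\eta(h_i)<\eta^2/2$. Hence $\|b\|=O(\sqrt m)$, the ball constraints are inactive by \eqref{eq:mu}, and all Huber terms are in their quadratic region. Also $\|h\|<\eta$, so (A4) gives $JJ^\top\succeq\theta^2I$ and $\|Q^m\|\le e^{-\gamma\theta^2m}$.

\emph{Step 3: criticality.} Let $\hat\epsilon=\|\nabla\hat\Phi(x,\mu)\|$. We have $\nabla_{\mu^m}\hat\Phi=u^m+h$, and $\nabla_{\mu^t}\hat\Phi=u^t-Qu^{t+1}$ for $t<m$. Backward recursion and the Cauchy--Schwarz inequality give
$$\|u^t\|\le U:=\|h\|+\sqrt m\,\hat\epsilon\qquad(1\le t\le m).$$
Put $g=\nabla F+J^\top\mu^m$. Since $\nabla_x\hat\Phi=g+\hat MJ^\top h+\sum_t(\nabla_xu^t)^\top u^t$,
\begin{equation}\label{eq:stat}
\|g+\hat MJ^\top h\|=O(\Lambda mU).
\end{equation}
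By \eqref{eq:mu},
$$\gamma Jg=b+(I-Q)\mu^m=Q^mb+(I-Q)\sum_tQ^{m-t}u^t,$$
so $\|Jg\|=O(\sqrt m\,e^{-\gamma\theta^2m}+mU)$. Combining these estimates, for some constant $C_1$ we have
$$\hat M\theta^2\|h\|\le\|\hat MJJ^\top h\|\le\|J\|\,\|g+\hat MJ^\top h\|+\|Jg\|\le C_1\Lambda m\big(U+e^{-\gamma\theta^2m}\big).$$
By \eqref{eq:M}, this implies $\|h\|\le\sqrt m\,\hat\epsilon+e^{-\gamma\theta^2m}$. Finally, with $\lambda=\mu^m+\hat Mh$, estimate \eqref{eq:stat} becomes
$$\|\nabla F+J^\top\lambda\|=O\big(m^3(\hat\epsilon+e^{-\gamma\theta^2m})\big).$$
This proves (b).
\end{proof}

\end{document}
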